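# The upper support point in uniform deconvolution: a short proof of the Weibull limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a distribution function $F$ with finite upper support point $\vartheta_0$ is observed through additive uniform noise, and that $1-F(x)\sim c(\vartheta_0-x)^\eta$ as $x\uparrow\vartheta_0$, for some $c,\eta>0$. Aarts, Groeneboom & Jongbloed (2007) proved that the upper support point of the nonparametric maximum likelihood estimator (MLE) converges to $\vartheta_0$ at rate $n^{1/(\eta+1)}$, with a Weibull limit. We derive this theorem, under the same assumptions, from one elementary finite sample inequality. No theory of spacings is needed. For uniform noise and any $F$ that is continuous at $\vartheta_0$, we also show that the estimator lies within $O_p(1/n)$ of the largest observation minus one, and that the difference of their distribution functions tends to zero uniformly.

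**Keywords:** boxcar deconvolution, extreme value index, nonparametric maximum likelihood estimator, upper support point, Weibull distribution

**Running heading:** Weibull limit in uniform deconvolution

## 1 Introduction

Let $Z_1,Z_2,\dots$ be independent copies of $X+Y$, where $Y$ is uniform on $(0,1)$ and independent of $X$. The distribution function $F$ of $X$ is unknown, and the quantity of interest is
$$\vartheta_0=F^{-1}(1)=\inf\{x\in\mathbb R:F(x)=1\},$$
which is assumed finite throughout. The observations have distribution function $G$ and density
$$g(z)=F(z)-F(z-1).\tag{1}$$
We study the estimator $\hat\vartheta_n=\hat F_n^{-1}(1)$, where $\hat F_n$ is the MLE of $F$. The largest of $Z_1,\dots,Z_n$ is denoted by $Z_{(n)}$.

Goldenshluger & Tsybakov (2004) consider the shifted sample maximum, here $Z_{(n)}-1$. They show that it has the minimax rate when the noise has bounded support and both densities obey polynomial lower bounds near their endpoints.

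Aarts *et al.* (2007, Theorem 4) obtain the Weibull limit of $\hat\vartheta_n$ when $F$ has a power tail at $\vartheta_0$. Theirs is the only proof known to us. Two lemmas first bound the distance between $\hat\vartheta_n$ and $Z_{(n)}-1$ by the maximal spacing of the sample near $\vartheta_0$. A third shows that this spacing is $O_p(n^{-1}\log n)$, using the exponential representation of uniform spacings, the Gumbel limit for exponential maxima and a quantile transformation. Slutsky's lemma then transfers the limit law of $Z_{(n)}-1$ to the estimator.

Our proof bounds the distribution function of $\hat\vartheta_n$ directly, at a fixed point. All the random spacings are then replaced by a single nonrandom interval, and we only need the probability that this interval is empty.

Two ingredients are taken from earlier work. The first is that the likelihood forces $\hat F_n$ to equal one at every observation beyond $Z_{(n)}-1$. This is the idea of Lemma 2 of Aarts *et al.* (2007), and it is also noted by Groeneboom & Jongbloed (2025, Section 2.2). It is an instance of the support reduction for interval censored data due to Peto (1973) and Turnbull (1976). The second is the integral for the tail of $G$, which appears in the original proof. Both are proved below.

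In Section 2 we establish the inequality, and in Section 3 we deduce the limit theorem. These two sections contain the whole proof. Section 4 is a supplement, which compares $\hat\vartheta_n$ with $Z_{(n)}-1$ without the power tail assumption.

## 2 Deconvolution model and an inequality for the MLE

By (1), the likelihood of a distribution function $H$ is
$$L_n(H)=\prod_{i=1}^n\{H(Z_i)-H(Z_i-1)\}.$$
Aarts *et al.* (2007) take the MLE to be concentrated on the observations. We allow $\hat F_n$ to be any measurably chosen maximizer of $L_n$, either within that class or among all distribution functions. All factors of $L_n(\hat F_n)$ are positive, because the empirical distribution function of the $Z_i$ already has positive likelihood.

**Lemma 1** *For every $F$, every $n$ and all $s<t$,*
$$G(s+1)^n-e^{-n\{G(t)-G(s)\}}\;\le\;P(\hat\vartheta_n\le t)\;\le\;G(t+1)^n.\tag{2}$$

PROOF: The factor belonging to $Z_{(n)}$ is positive, so $\hat F_n(Z_{(n)}-1)<1$. Hence $\hat\vartheta_n\ge Z_{(n)}-1$, which gives the upper bound.

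Next let $Z_j>Z_{(n)}-1$, and move all mass of $\hat F_n$ to the right of $Z_j$ onto $Z_j$. This is allowed in either class. No subtracted term $\hat F_n(Z_i-1)$ changes, no term $\hat F_n(Z_i)$ decreases, and the $j$th factor grows by $1-\hat F_n(Z_j)$. Maximality therefore forces $\hat F_n(Z_j)=1$. Thus, for $j\le n$,
$$Z_j>Z_{(n)}-1\quad\Longrightarrow\quad\hat\vartheta_n\le Z_j.\tag{3}$$
So if $Z_{(n)}\le s+1$, then $\hat\vartheta_n\le t$ unless $(s,t]$ contains no observation. That interval is empty with probability $\{1-G(t)+G(s)\}^n\le e^{-n\{G(t)-G(s)\}}$, which gives the lower bound. □

**Remark 1** If the noise density is taken to equal one at both endpoints, $H(Z_i-1)$ is replaced by its left limit in $L_n$. The proof applies to this version as well.

## 3 Uniform noise and extreme value index

The following is Theorem 4 of Aarts *et al.* (2007). Under its hypothesis, $F$ has extreme value index $-1/\eta$.

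**Theorem 1** *Let the noise be uniform on $(0,1)$, and suppose that for some $c>0$ and $\eta>0$*
$$1-F(x)\sim c(\vartheta_0-x)^\eta\qquad\text{as }x\uparrow\vartheta_0.$$
*Then*
$$\Big(\frac{cn}{\eta+1}\Big)^{\frac1{\eta+1}}\big(\vartheta_0-\hat F_n^{-1}(1)\big)\to W_\eta$$
*in distribution, where $P(W_\eta\ge w)=e^{-w^{\eta+1}}$ for $w\ge0$.*

PROOF: Put $a_n=\{(\eta+1)/(cn)\}^{1/(\eta+1)}$. Since $g(z)=1-F(z-1)$ for $z\ge\vartheta_0$, we have as $h\downarrow0$
$$1-G(\vartheta_0+1-h)=\int_0^h\{1-F(\vartheta_0-u)\}\,du\sim\frac{c\,h^{\eta+1}}{\eta+1}.$$
Hence $G(\vartheta_0+1-a_nw)^n\to e^{-w^{\eta+1}}$ for every $w>0$.

Fix $0<w<v$, and take $s=\vartheta_0-a_nv$ and $t=\vartheta_0-a_nw$ in (2). As $F(\vartheta_0-)=1$, formula (1) gives $g(\vartheta_0-)\ge1-F(\vartheta_0-1)>0$. Also $na_n\to\infty$, because $\eta>0$. Therefore
$$n\{G(t)-G(s)\}\sim g(\vartheta_0-)(v-w)\,na_n\to\infty,$$
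and (2) shows that every limit point of $P\{(\vartheta_0-\hat\vartheta_n)/a_n\ge w\}$ lies between $e^{-v^{\eta+1}}$ and $e^{-w^{\eta+1}}$. Let $v\downarrow w$. □

## 4 Asymptotic equivalence with the largest observation

The original proof also yields $\hat\vartheta_n-(Z_{(n)}-1)=O_p(n^{-1}\log n)$, which the proof above bypasses. We recover this bound without the logarithm, and show that the power tail plays no role in the comparison. Part 2 below uses the symmetry argument familiar from distribution-free tolerance limits, which go back to Wilks (1941).

**Theorem 2** *Let the noise be uniform on $(0,1)$, and let $F$ be continuous at $\vartheta_0$. Then*

1. $\sup_t\big|P(\hat\vartheta_n\le t)-P(Z_{(n)}-1\le t)\big|\to0$;
2. $0\le\hat\vartheta_n-(Z_{(n)}-1)=O_p(1/n)$.

PROOF: For $z\le\vartheta_0+\frac12$ we have $g(z)\ge F(z)-F(\vartheta_0-\frac12)$. By continuity of $F$ at $\vartheta_0$, there are thus $\kappa,\delta>0$ such that $g\ge\kappa$ on $[\vartheta_0-\delta,\vartheta_0+\delta]$. Note also that $G(\vartheta_0+1)=1$, and that $G(\vartheta_0+1-\varepsilon)<1$ for every $\varepsilon>0$.

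For part 1, put $D_n(t)=G(t+1)^n-P(\hat\vartheta_n\le t)$, which is nonnegative by (2). Fix $K>0$ and $0<\varepsilon<\delta/2$. For $t<\vartheta_0-\varepsilon$ we have $D_n(t)\le G(\vartheta_0+1-\varepsilon)^n\to0$, and for $t>\vartheta_0$ we have $D_n(t)\le D_n(\vartheta_0)$. For the remaining $t$, and $n\ge K/\varepsilon$, apply (2) with $s=t-K/n$. Using $g(z+1)\le1-F(z)$, we get
$$D_n(t)\le n\{G(t+1)-G(s+1)\}+e^{-\kappa K}\le K\{1-F(\vartheta_0-2\varepsilon)\}+e^{-\kappa K}.$$
Now let $n\to\infty$, then $\varepsilon\downarrow0$, and then $K\to\infty$.

For part 2, nonnegativity was shown in the proof of Lemma 1. Suppose that the next observation $Z_{n+1}$ falls in $(Z_{(n)}-1,\hat\vartheta_n)$. By (3), it does not change the maximum, and it is the unique smallest of those $Z_1,\dots,Z_{n+1}$ that exceed this maximum minus one. At most one of the $n+1$ exchangeable observations has this property, so
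$$E\{G(\hat\vartheta_n)-G(Z_{(n)}-1)\}=P(Z_{(n)}-1<Z_{n+1}<\hat\vartheta_n)\le\frac1{n+1}.$$
Let $0<K/n\le\delta$. If $Z_{(n)}-1\in[\vartheta_0-\delta,\vartheta_0]$ and $\hat\vartheta_n-(Z_{(n)}-1)>K/n$, then the variable inside the expectation is at least $\kappa K/n$. Markov's inequality gives
$$P\{\hat\vartheta_n-(Z_{(n)}-1)>K/n\}\le G(\vartheta_0+1-\delta)^n+\frac1{\kappa K}.$$
The first term on the right tends to zero, and $K$ is arbitrary. □

**Remark 2** By part 1, if $F$ is continuous at $\vartheta_0$, any limit law of $Z_{(n)}-1$ under an affine normalization is also the limit law of $\hat\vartheta_n$ under that normalization.

## 5 Discussion

The Weibull limit reflects a contrast between two points. When $F$ is continuous at $\vartheta_0$, the density of the observations vanishes at $\vartheta_0+1$ and is positive at $\vartheta_0$. Any interval near $\vartheta_0$ that is long enough to matter for the law of the maximum therefore contains an observation with high probability. Inequality (2) expresses exactly this.

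The argument needs neither consistency of $\hat F_n$ nor its pointwise limit distribution, which Groeneboom & Jongbloed (2025) state only as a conjecture when the support of $F$ is longer than that of the noise. It does use the form of the uniform likelihood in (3). We do not address the question of Aarts *et al.* (2007, Remark 2) whether the equivalence with the shifted maximum extends to other noise densities.
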